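# Minimax Estimation of a Support Boundary Fragment, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the support of a uniform density from $n$ iid observations, under symmetric difference loss. The support is a boundary fragment in $[0,1]^d$. Its boundary function is bounded away from zero and lies in a Euclidean Hölder ball of smoothness $s>0$ and fixed radius. We determine the minimax risk up to constants which depend on neither $n$ nor $d$. With $s_*=\min\{s,1\}$, it is of order $\{\log(ed/\log n)/\log n\}^{s_*/2}$ for $d<n\le e^d$, and of order $d^{-s_*/2}n^{-s/(s+d-1)}$ for $n>e^d$. One randomized estimator, computable in time polynomial in $n$ and $d$, attains these rates without knowing the smoothness or the radius. Uniformly consistent estimation is possible exactly when $\log n/\log d\to\infty$. Estimators made of at most $n$ disjoint axis-parallel rectangles need $\log n/d\to\infty$.

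**Mathematics Subject Classifications:** 62G05, 62C20

**Key Words:** adaptive estimation, curse of dimensionality, excess mass, Gaussian fields, linear programming.

## 1 Introduction

This article determines how well the region under a Hölder function can be estimated from a uniform sample, for every sample size and every dimension. Such regions are called boundary fragments. They arise for example in productivity analysis, where the boundary is the largest output obtainable from $d-1$ inputs.

Our starting point is Theorem 2 of Klemelä (2004). It concerns the block estimator, a union of dyadic rectangles which minimizes a penalized excess mass criterion. For fixed $d$ and smoothness $0<s\le1$, this estimator has risk $O((\log n/n)^{s/(s+d-1)})$. High dimensional supports are one motivation of that article, but the theorem leaves the dependence on $d$ open.

The earlier work closest to ours falls into three groups.

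1. *Fixed dimension.* The minimax rate $n^{-s/(s+d-1)}$ is given by Korostelev and Tsybakov (1993); see also Mammen and Tsybakov (1995). Barron, Birgé and Massart (1999) obtain adaptive estimators by model selection. Jirak, Meister and Reiß (2014) adapt without a logarithmic loss in univariate regression with one-sided errors. Kim and Ohn (2026) treat piecewise smooth boundaries in noisy planar images.

2. *Learning sets in high dimension.* Klivans, O'Donnell and Servedio (2008) learn sets of bounded Gaussian surface area with polynomials of low degree. Kontonis, Tzamos and Zampetakis (2019) do so from observations inside the set only. At fixed accuracy, their sample sizes are polynomial in $d$.

3. *Approximation in high dimension.* Kühn, Mayer and Ullrich (2016) find the $L_2$ approximation numbers of periodic Sobolev balls uniformly in $d$. Their formula has three regimes of the same form as ours, but its exponent is $s/2$ for all $s$. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis (2021) study the $L_2$ approximation of Lipschitz functions on a high dimensional cube.

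We prove matching upper and lower bounds for all $n$, $d$ and $s$. For fixed $d$, the upper bound removes the logarithm and the restriction $s\le1$ from Klemelä's theorem. The main contribution is the dependence on $d$, for which we know of no earlier sharp result in this model. It shows that a fixed accuracy requires only polynomially many observations in $d$. It also shows that smoothness beyond $s=1$ does not change the order of the risk as long as $n\le e^d$. We prove in addition that the maximal risk of the block estimator stays bounded away from zero in this whole range.

The estimator fits polynomial boundaries by linear programming. It selects one of them with a penalized version of the excess mass criterion of Hartigan (1987) and Müller and Sawitzki (1991). The linear program is related to the one-class support vector machine of Schölkopf, Platt, Shawe-Taylor, Smola and Williamson (2001), and to the frontier estimator of Girard, Iouditski and Nazin (2005). Its analysis uses the count of outliers from Schölkopf et al. (2001) and the leave-one-out argument for support vectors, see Vapnik (1998).

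The lower bound needs a rich family of boundaries which satisfy the Hölder condition at every point, with constants free of $d$. We take a Gaussian field and remove its rare peaks by radial cutoffs on many scales. The grouping of the peaks by scale is borrowed from the theory of fault-tolerant computation, see Gács (1986) and Durand, Romashchenko and Shen (2012).

Section 2 defines the estimator and discusses its computation. Section 3 states the rates. Section 4 gives an example on which unions of rectangles fail. Section 5 contains the proofs.

We put $m=d-1$ and write the points of $[0,1]^d$ as $(t,y)$ with $t\in[0,1]^m$. Lebesgue measure is denoted by $\mathrm{mes}$, the Euclidean norm by $\|\cdot\|$, and the norm of $L_p([0,1]^m)$ by $\|\cdot\|_p$. The derivative in direction $v$ is $\partial_v$, and $z_+=\max\{z,0\}$. For $q:[0,1]^m\to\mathbf R$ let
$$A_q=\{(t,y)\in[0,1]^d: y\le q(t)\}.$$
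The positive constants $c,C,C_1,\dots$ never depend on $n$ or $d$.

## 2 Definition of the estimator

Let $X_i=(T_i,Y_i)$, $i=1,\dots,n$, be the observations, where $n\ge2$. The first $n_1=\lfloor n/2\rfloor$ of them produce candidate sets. The remaining $n_2=n-n_1$ are used to select a candidate.

### 2.1 Candidate sets

List the monomials in $t_1,\dots,t_m$ in a fixed order of nondecreasing total degree. Let $V_N$ be the span of the first $N$ of them. Every $V_N$ contains the constants.

Draw $U_1,\dots,U_{n^3}$ uniformly from $[0,1]^m$, independently of each other and of the data. For $N=1,\dots,n$ consider the criterion
$$\mathcal C_N(q)=\frac1{n^3}\sum_{j=1}^{n^3}q(U_j)_+ +\frac1N\sum_{i=1}^{n_1}\bigl(Y_i-q(T_i)\bigr)_+,\qquad q\in V_N. \tag{1}$$
The first term measures the volume under $q$, and the second charges for observations above $q$. The criterion is nonnegative, convex and piecewise linear, so its minimizers form a nonempty closed convex set. Let $\hat q_N$ be the minimizer whose coefficient vector has the smallest Euclidean norm. The candidates are $\hat S_N=A_{\hat q_N}$.

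### 2.2 Complexity penalized excess mass criterion

Write $\bar q=\min\{1,q_+\}$. We approximate $\mathrm{mes}(A_q)=\int\bar q$ by $\mathrm{vol}(q)=n^{-3}\sum_j\bar q(U_j)$. Let $P'$ be the empirical measure of the last $n_2$ observations. For a level $\lambda>0$, the estimator is
$$\hat A_n=\hat S_{\hat N},\qquad \hat N=\operatorname*{argmin}_{1\le N\le n}\Bigl\{-P'(\hat S_N)+\lambda\,\mathrm{vol}(\hat q_N)+\frac Nn\Bigr\}, \tag{2}$$
with ties resolved by the smallest index. For uniform densities we always take $\lambda=1/2$, and no parameter remains to be chosen.

### 2.3 Solving the minimization problem

With one slack variable for each positive part, minimizing (1) is a linear program with $O(n^3)$ variables and constraints. Finding the minimizer of smallest norm is a convex quadratic program of the same size. The dimension enters only when the $U_j$ are drawn and when $n$ monomials, each of degree less than $n$, are evaluated.

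Linear and convex quadratic programs are solvable in polynomial time, see Kozlov, Tarasov and Khachiyan (1980). Thus $\hat A_n$ is computable in time polynomial in $n$, $d$ and the number of digits of the coordinates. The degree of this polynomial is an absolute constant.

## 3 Rates of convergence of the estimator

Let $s=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. Let $L>0$ and $0<\gamma<1$. The class $\mathcal H=\mathcal H_d(s,L,\gamma)$ consists of the $k$ times continuously differentiable functions $h:[0,1]^m\to[\gamma,1]$ such that
$$|\partial_v^jh(t)|\le L\quad(1\le j\le k),\qquad |\partial_v^kh(t)-\partial_v^kh(u)|\le L\|t-u\|^\beta$$
for all $t,u$ and all unit vectors $v$. Let $\mathcal F$ be the class of uniform densities on the sets $A_h$, $h\in\mathcal H$. For $s\le1$ this is exactly the class in Klemelä (2004, Theorem 2).

We write $S(f)$ for the support of $f$ and use the loss $d_1(A,B)=\mathrm{mes}(A\Delta B)$. Put $s_*=\min\{s,1\}$ and, for real $\nu>0$,
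$$\psi_s(\nu,d)=\begin{cases}1,&\nu\le d,\\[1mm] \left(\dfrac{\log(ed/\log\nu)}{\log\nu}\right)^{s_*/2},&d<\nu\le e^d,\\[3mm] d^{-s_*/2}\,\nu^{-s/(s+d-1)},&\nu>e^d.\end{cases}$$

**Theorem 1** *Let $s>0$, $L>0$ and $0<\gamma<1$. Let $\hat A_n$ be defined by (2) with $\lambda=1/2$, from iid observations. There are $c,C>0$, depending only on $s,L,\gamma$, such that for all $n\ge2$ and $d\ge2$,*
$$c\,\psi_s(n,d)\le\inf_{\tilde A}\sup_{f\in\mathcal F}E_f\,d_1(\tilde A,S(f))\le\sup_{f\in\mathcal F}E_f\,d_1(\hat A_n,S(f))\le C\,\psi_s(n,d). \tag{3}$$
*The infimum is over all estimators, including randomized ones.*

For $s\le1$ the radius may also vary freely with $n$ and $d$.

**Theorem 2** *Let $0<s\le1$ and $0<\gamma<1$. For all $n\ge2$, $d\ge2$ and $L>0$, the inequalities (3) hold with $\psi_s(n,d)$ replaced by*
$$\min\bigl\{1,\ n^{-1}+L\,\psi_s(nL,d)\bigr\},$$
*and with constants depending only on $s$ and $\gamma$.*

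**Remark 1.** We always have $\psi_s(n,d)\le C(\log d/\log n)^{s_*/2}$, and the reverse inequality holds, with another constant, for $d<n\le e^{\sqrt d}$. Hence, for fixed $s,L,\gamma$, the minimax risk tends to zero along a sequence of pairs $(n,d)$ if and only if $\log n/\log d\to\infty$. Risk $\varepsilon\in(0,1)$ is reached with $d^{C\varepsilon^{-2/s_*}}$ observations.

**Remark 2.** Letting $n\to\infty$ with $d$ fixed, Theorem 1 shows that the constant in front of the classical rate is of order $d^{-s_*/2}$. In particular it decreases to zero with the dimension.

**Remark 3.** The upper bounds do not need a uniform density. By Lemma 5 they hold for every density which vanishes outside $A_h$ and satisfies $2\lambda\le f\le\Lambda$ on $A_h$. The constants then depend also on $\lambda$ and $\Lambda$.

**Remark 4.** Unlike the block estimator, $\hat A_n$ makes use of the fact that the support is a boundary fragment. We make no claim about the planar star shaped sets of Klemelä (2004, Theorem 3).

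## 4 An example

The following bound is obtained from a boundary which oscillates along the main diagonal of the cube.

**Proposition 3** *Let $s>0$, $L>0$ and $0<\gamma<1$. There is $c>0$, depending only on $s,L,\gamma$, with the following property. For all $n\ge2$ and $d\ge2$ there is $h\in\mathcal H$ such that*
$$d_1(A,A_h)\ge c\,n^{-s/(d-1)}$$
*for every union $A$ of at most $n$ axis-parallel rectangles in $[0,1]^d$ with disjoint interiors.*

Each rectangle of the block estimator contains an observation, since deleting an empty rectangle lowers its criterion. So the proposition applies to that estimator almost surely. Its maximal risk is bounded away from zero for $n\le e^d$, and it can tend to zero only if $\log n/d\to\infty$. For $e^d<n\le e^{d^2}$ it exceeds the minimax risk by a factor of at least $c\,d^{s_*/2}$. No choice of its tuning parameters can therefore give Theorem 1.

## 5 Proofs

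Section 5.1 proves an oracle inequality, and Section 5.2 bounds its right hand side. Sections 5.3 and 5.4 prove the lower bound. Section 5.5 finishes the proofs.

We use the following standard facts.

- **(VC)** For a class of sets of VC dimension at most $V$, the expected largest difference between probabilities and empirical frequencies from $M$ iid points is at most $C\sqrt{V/M}$ (Vershynin 2018, Theorem 8.3.23). The sets $\{q>0\}$, with $q$ in a linear space of dimension $V$, form such a class.
- **(SF)** If centered Gaussian processes satisfy $E(Z_a-Z_b)^2\le E(Z'_a-Z'_b)^2$ for all $a,b$, then $E\sup Z\le E\sup Z'$ (Vershynin 2018, Theorem 7.2.11).
- **(GC)** If a bounded centered Gaussian process has variances at most $\sigma^2$, then $P(\sup Z>E\sup Z+z)\le e^{-z^2/(2\sigma^2)}$ for $z>0$ (Adler and Taylor 2007, Theorem 2.1.1).
- **(Pol)** If a symmetric $j$-linear form satisfies $|B(v,\dots,v)|\le1$ for unit vectors $v$, then $|B(v_1,\dots,v_j)|\le j^j/j!$ for unit vectors $v_1,\dots,v_j$. This follows from the polarization identity.

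### 5.1 Oracle inequality

In this subsection $h:[0,1]^m\to[0,1]$ is any measurable function and $S=A_h$. The density $f$ vanishes outside $S$ and satisfies $2\lambda\le f\le\Lambda$ on $S$. Put
$$\delta_N(h)=\min_{q\in V_N}\|h-q\|_2,\qquad p_N=\int_{S\setminus\hat S_N}f.$$

**Lemma 4** *For $1\le N\le n$,*
$$Ep_N\le\frac{4N}n,\qquad E\,\mathrm{vol}(\hat q_N)\le\mathrm{mes}(S)+\delta_N(h)+\frac{\Lambda n}{4N}\,\delta_N(h)^2 .$$

*Proof.* Add one more independent observation $(T_0,Y_0)$ to the second sum in (1). Let $\tilde q$ be the minimizer of smallest norm of the enlarged criterion.

At most $N$ of the $n_1+1$ observations lie strictly above the graph of $\tilde q$. Otherwise, adding a small constant $\varepsilon>0$ to $\tilde q$ would raise the first term of the criterion by at most $\varepsilon$ and lower the second by more than $\varepsilon$.

Almost surely, at most $N$ observations lie on the graph. Indeed, given the $T_i$, any $N+1$ of the $Y_i$ have a joint density. They therefore avoid the subspace of vectors $(q(T_i))_i$, $q\in V_N$, whose dimension is at most $N$. By exchangeability,
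$$P(Y_0\ge\tilde q(T_0))\le\frac{2N}{n_1+1}\le\frac{4N}n .$$

Suppose that $Y_0<\tilde q(T_0)$. Then the two criteria coincide near $\tilde q$. By convexity $\tilde q$ minimizes (1), and the two sets of minimizers coincide near $\tilde q$. By convexity again, $\tilde q$ has the smallest norm among the minimizers of (1), so $\tilde q=\hat q_N$. Thus
$$Ep_N=P(Y_0>\hat q_N(T_0))\le P(Y_0\ge\tilde q(T_0)),$$
which proves the first bound.

For the second bound, let $q\in V_N$ attain $\delta_N(h)$. We have $\mathrm{vol}(\hat q_N)\le\mathcal C_N(\hat q_N)\le\mathcal C_N(q)$ and
$$E\,\mathcal C_N(q)\le\int q_+ +\frac{n_1\Lambda}{2N}\int(h-q)_+^2 .$$
It remains to use $\int q_+\le\int h+\|h-q\|_2$ and $n_1\le n/2$. □

**Lemma 5** *With $C$ depending only on $\lambda$ and $\Lambda$,*
$$E\,d_1(\hat A_n,S)\le C\inf_{N\ge1}\Bigl\{\delta_N(h)+\frac Nn\Bigr\}.$$

*Proof.* Define
$$W_1=\sup_{q\in V_n}|\mathrm{vol}(q)-\mathrm{mes}(A_q)|,\qquad W_2=\max_{N\le n}\Bigl(\tfrac34p_N-P'(\hat S_N^c)-\frac Nn\Bigr)_+ .$$
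We have $\bar q=\int_0^1 1\{q>y\}\,dy$, and $V_n$ contains the constants. Hence (VC) gives $EW_1\le C\sqrt{n/n^3}=C/n$.

Given the candidates, $n_2P'(\hat S_N^c)$ is binomial with parameters $n_2$ and $p_N$. Since $1-e^{-1/2}>3/8$, the variable $Z=n_2\{\frac34p_N-P'(\hat S_N^c)\}$ satisfies $Ee^{Z/2}\le1$. Therefore $E(Z-z)_+\le2e^{-z/2}$. With $z=n_2N/n\ge N/2$ we get
$$EW_2\le\frac2{n_2}\sum_{N\ge1}e^{-N/4}\le\frac{16}n .$$

From $p_{\hat N}\ge2\lambda\,\mathrm{mes}(S\setminus\hat A_n)$ and the definition of $\hat N$ we obtain, for every $N\le n$,
$$\begin{aligned}\frac\lambda2\,d_1(\hat A_n,S)&\le\lambda\,\mathrm{mes}(\hat A_n)-\lambda\,\mathrm{mes}(S)+\tfrac34p_{\hat N}\\&\le\lambda\,\mathrm{vol}(\hat q_N)-\lambda\,\mathrm{mes}(S)+P'(\hat S_N^c)+\frac Nn+\lambda W_1+W_2 .\end{aligned}$$
Lemma 4 now gives
$$E\,d_1(\hat A_n,S)\le C\Bigl\{\frac Nn+\delta_N(h)+\frac nN\,\delta_N(h)^2\Bigr\}. \tag{4}$$

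Fix $N_0\ge1$ and put $\varepsilon=\delta_{N_0}(h)+N_0/n$. If $\varepsilon>1$, the loss is at most $\varepsilon$. Otherwise take $N=\lceil n\varepsilon\rceil$. Then $N_0\le N\le n$, $\delta_N(h)\le\varepsilon$ and $\varepsilon\le N/n\le2\varepsilon$. So the right hand side of (4) is at most $4C\varepsilon$. □

### 5.2 A bound for the theoretical error-complexity

In this subsection constants depend only on $s$. For an integer $J\ge1$, let $e_J(g)$ be the $L_2$ distance from $g$ to the polynomials of total degree less than $J$.

**Lemma 6** *For $h\in\mathcal H$,*
$$e_J(h)\le CL\,J^{-s_*/2}\quad(J\ge1),\qquad e_J(h)\le CL\,m^{-s_*/2}(m/J)^s\quad(J\ge m).$$

*Proof.* Let $\nabla^jg$ be the array of all $m^j$ partial derivatives of order $j$, and let $\|\nabla^jg\|$ be its Euclidean norm. Put $R=\max\{\sqrt J,J/\sqrt m\}$. We first show that
$$e_J(g)^2\le(2/R^2)^j\int\|\nabla^jg\|^2\qquad\text{whenever }R^2\ge2j(j-1). \tag{5}$$
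Polynomials are dense in the Sobolev space of order $j$ on the cube, so we may assume that $g$ is a polynomial.

The orthonormal Legendre polynomials $P_a$ on $[0,1]$ satisfy the classical identity
$$\int_0^1P_a^{(b)}(z)P_{a'}^{(b)}(z)\,\{z(1-z)\}^b\,dz=1\{a=a'\}\prod_{l=0}^{b-1}\{a(a+1)-l(l+1)\}.$$
Write $g=\sum_\xi g_\xi\prod_iP_{\xi_i}(t_i)$, where $\xi$ runs over multi-indices. The weights in the identity are at most one. Hence, for every multi-index $\alpha$,
$$\int(\partial^\alpha g)^2\ge\sum_\xi g_\xi^2\,w_\alpha(\xi),\qquad w_\alpha(\xi)=\prod_{i=1}^m\prod_{l<\alpha_i}\{\xi_i(\xi_i+1)-l(l+1)\}\ge0 .$$

Let $\Sigma_j(\xi)$ be the sum of $w_\alpha(\xi)$ over the $m^j$ entries of $\nabla^j$, so that $\Sigma_0=1$. One more derivative in coordinate $i$ multiplies $w_\alpha(\xi)$ by $\xi_i(\xi_i+1)-\alpha_i(\alpha_i+1)$. Summing over $i$ gives
$$\Sigma_{l+1}(\xi)\ge\{\|\xi\|^2-l(l+1)\}\,\Sigma_l(\xi).$$
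If $\sum_i\xi_i\ge J$, then $\|\xi\|\ge R$, and so $\Sigma_j(\xi)\ge(R^2/2)^j$. This proves (5).

*The case $s\le1$.* The function $g(t)=\inf_u\{h(u)+LR^{1-s}\|t-u\|\}$ has Lipschitz constant $LR^{1-s}$, and $0\le h-g\le LR^{-s}$. By (5) with $j=1$, we get $e_J(h)\le3LR^{-s}$. This implies both bounds.

*The case $s>1$.* Now $h$ has Lipschitz constant $L$, so the first bound follows from the case $s=1$. It implies the second bound for $m\le J<2(k+1)m$.

Let $J\ge2(k+1)m$, and put $\sigma=1/R=\sqrt m/J$. Let $Z$ have independent coordinates with density $\varphi(z)=2\sin^2(\pi z)$ on $[0,1]$. Define
$$g(t)=(1-\sigma)^{-k}Eh((1-\sigma)t+\sigma Z),\qquad H_t=\nabla^kh((1-\sigma)t+\sigma Z)-\nabla^kh(t).$$
Fixing all but one index of $H_t$ gives a vector which, by (Pol), has norm at most $CL(\sigma\sqrt m)^\beta$. Thus
$$\|H_t\|\le\eta:=CL\,m^{(k-1)/2}(\sigma\sqrt m)^\beta .$$
Since $\nabla^k(g-h)(t)=EH_t$, we have $\|\nabla^k(g-h)\|\le\eta$.

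Differentiating the density of $(1-\sigma)t+\sigma Z$ gives
$$\frac{\partial}{\partial t_i}\nabla^kg(t)=-\frac{1-\sigma}\sigma\,E\Bigl[H_t\,\frac{\varphi'(Z_i)}{\varphi(Z_i)}\Bigr].$$
The variables $\varphi'(Z_i)/\varphi(Z_i)$ are independent and centered, with variance $4\pi^2$. Bessel's inequality, applied to each entry of $H_t$, yields $\|\nabla^{k+1}g\|\le2\pi R\eta$.

Apply (5) to $h-g$ with $j=k$ and to $g$ with $j=k+1$. This gives
$$e_J(h)\le CR^{-k}\eta\le CL\,m^{-1/2}(m/J)^s. \qquad\square$$

For $d<\nu\le e^d$ we will write
$$x=\log\nu,\qquad \rho=\log(ed/x),\qquad\kappa=x/\rho. \tag{6}$$
Then $\psi_s(\nu,d)=\kappa^{-s_*/2}$. Since $x>\log d\ge\log2$, we have $1\le\rho\le1+x-\log x\le3x$. Hence $1/3\le\kappa\le x\le d$.

**Lemma 7** *For every $\nu>0$ and $d\ge2$ there is $N\ge1$ such that*
$$N\le C\max\{1,\nu\}\,\psi_s(\nu,d),\qquad\sup_{h\in\mathcal H}\delta_N(h)\le CL\,\psi_s(\nu,d).$$

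*Proof.* We choose $J$ and take $N=\binom{m+J-1}m$, so that $\delta_N=e_J$. For every real $z>0$ with $z\ge J-1$,
$$N\le\min\bigl\{(e(1+m/z))^z,\ (e(1+z/m))^m\bigr\}.$$
In each of the following cases the bound on $\delta_N$ is immediate from Lemma 6.

If $\nu\le d$, take $J=N=1$.

If $d<\nu\le e^d$, take $J=\lceil\kappa/8\rceil$. Then
$$\log N\le\frac\kappa8\log\frac{9ed}\kappa=\frac\kappa8(\log9+\rho+\log\rho)\le\frac{\kappa\rho}2=\frac x2 .$$
Thus $N\le\sqrt\nu\le\nu\kappa^{-1/2}\le C\nu\psi_s(\nu,d)$.

If $\nu>e^d$, put $b=\nu^{1/(s+m)}$, so that $\psi_s(\nu,d)=d^{-s_*/2}b^{-s}$. When $b\le11$, take $J=\lceil d/8\rceil$. The preceding calculation with $x=d$ gives $N\le e^{d/2}\le\nu d^{-1/2}\le C\nu\psi_s(\nu,d)$. When $b>11$, take $J=\lceil mb/11\rceil\ge m$. Then
$$N\le(2eb/11)^m\le2^{-m}\nu b^{-s}\le\nu\psi_s(\nu,d). \qquad\square$$

### 5.3 Removing the peaks of a Gaussian field

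Let $G$ be the centered Gaussian field on $\mathbf R^m$ with covariance $\exp(-\|x-y\|^2/2)$. It has smooth sample paths. On a unit ball its directional derivatives are at most of order $\sqrt m$, but on a large domain they have higher peaks. The next lemma removes these peaks, with constants which do not depend on the domain.

**Lemma 8** *Let $p\ge1$ be an integer and let $\Omega\subset\mathbf R^m$ be compact. There is a smooth function $\chi:\mathbf R^m\to[0,1]$, depending measurably on $G$, such that*

1. *$|\partial_v^j(\chi G)(x)|\le C\sqrt m$ for all $x\in\Omega$, $\|v\|=1$ and $0\le j\le p$;*
2. *$P(\chi(x)\ne1)\le0.02$ for every $x$.*

*The constant $C$ depends only on $p$.*

*Proof.* **Local bounds.** For $i,j\le p+1$ and directions of norm at most one,
$$\bigl|E\,[\partial_{v_1}\cdots\partial_{v_i}G(x)\ \partial_{v'_1}\cdots\partial_{v'_j}G(y)]\bigr|\le Ce^{-\|x-y\|^2/4}. \tag{7}$$
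Indeed, the expectation equals $e^{-\|x-y\|^2/2}$ times a polynomial in the inner products of the directions with each other and with $x-y$. This polynomial does not depend on $m$.

By (7), for $j\le p$ and $\|v\|,\|v'\|\le1$,
$$E\{\partial_v^jG(x)-\partial_{v'}^jG(y)\}^2\le C(\|x-y\|^2+\|v-v'\|^2).$$
Define
$$M_u=\max_{0\le j\le p}\ \sup_{\|x-u\|\le1,\ \|v\|\le1}|\partial_v^jG(x)| .$$
Use (SF) to compare $\pm\partial_v^jG(x)$ with a multiple of $\langle\zeta,x-u\rangle+\langle\zeta',v\rangle$, where $\zeta,\zeta'$ are independent standard normal vectors. This gives $EM_u\le C_1\sqrt m$.

**Construction of $\chi$.** Let $\Gamma$ be a maximal subset of $\Omega$ with mutual distances at least 1. It is finite, and every point of $\Omega$ is at distance less than 1 from it. By comparison of volumes, a ball of radius $r$ contains at most $(2r+1)^m$ points of $\Gamma$.

Let $K>C_1$ be a constant to be chosen, and put $r_l=100^{l+1}$ for $l\ge0$. Define
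$$B_0=\{u\in\Gamma:M_u>K\sqrt m\},$$
$$B_{l+1}=\{u\in B_l:\ r_l<\|u-u'\|\le10r_l\text{ for some }u'\in B_l\}.$$
These sets decrease, and they are eventually empty because $\Omega$ is bounded.

By a fixed rule choose a maximal subset $Z_l$ of $B_l\setminus B_{l+1}$ with mutual distances greater than $r_l$. By the definition of $B_{l+1}$, these distances are in fact greater than $10r_l$. Fix a smooth $\theta:\mathbf R\to[0,1]$ which equals 1 on $(-\infty,4]$ and 0 on $[9,\infty)$. Put
$$\chi_l(x)=1-\sum_{z\in Z_l}\theta(\|x-z\|^2/r_l^2),\qquad\chi=\prod_l\chi_l .$$
For each $l$ the summands have disjoint supports. So $0\le\chi_l\le1$, and $|\partial_v^j\chi_l|\le(C/r_l)^j$ for unit $v$ and $j\le p$. Leibniz's rule gives
$$|\partial_v^j\chi|\le\Bigl(C\sum_lr_l^{-1}\Bigr)^j\le C .$$

Let $x\in\Omega$, and take $u\in\Gamma$ with $\|x-u\|<1$. If $u\in B_0$, then $u\in B_l\setminus B_{l+1}$ for some $l$. In that case $u$ is within distance $r_l$ of $Z_l$, so $\chi$ vanishes near $x$. If $u\notin B_0$, then $M_u\le K\sqrt m$, and Leibniz's rule gives $|\partial_v^j(\chi G)(x)|\le CK\sqrt m$. This proves the first claim, provided $K$ depends only on $p$.

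**Proof of the second claim.** We show that a point of $B_l$ forces $2^l$ well separated points of $B_0$. Define deterministic families $\mathcal T_l(u)$ of subsets of $\Gamma$ as follows. The family $\mathcal T_0(u)$ contains only $\{u\}$. The family $\mathcal T_{l+1}(u)$ consists of the unions $T\cup T'$ with
$$T\in\mathcal T_l(u),\qquad T'\in\mathcal T_l(u'),\qquad u'\in\Gamma,\qquad r_l<\|u-u'\|\le10r_l .$$
By induction, $u\in B_l$ implies $T\subset B_0$ for some $T\in\mathcal T_l(u)$.

The numbers $\tau_l=\max_u\#\mathcal T_l(u)$ satisfy $\tau_0=1$ and $\tau_{l+1}\le(21r_l)^m\tau_l^2$. Hence
$$\tau_l\le\exp(C_2m2^l),\qquad C_2=\sum_{i\ge0}2^{-i-1}\log(21r_i).$$

Every $T\in\mathcal T_l(u)$ lies within distance $10(r_0+\dots+r_{l-1})\le r_l/9$ of $u$. So the two sets in a union above are at distance at least $7r_l/9\ge r_l/2+2$. Consequently a set $T\in\mathcal T_l(u)$ has exactly $2^l$ points. Seen from any one of them, the others form groups of sizes $2^i$, $0\le i<l$, and the $i$th group is at distance at least $r_i/2+2$.

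The sum $\sum_{w\in T}M_w$ is the supremum of the centered Gaussian variables
$$\sum_{w\in T}\pm\,\partial_{v_w}^{j_w}G(x_w),\qquad\|x_w-w\|\le1,\quad\|v_w\|\le1,\quad j_w\le p .$$
By (7), their variances are at most $C2^l(1+\sum_i2^ie^{-r_i^2/16})\le C_32^l$. The supremum has mean at most $C_12^l\sqrt m$. Thus (GC) gives
$$P(T\subset B_0)\le\exp\{-(K-C_1)^2m2^l/(2C_3)\}.$$

If $\chi(x)\ne1$, then for some $l$ there is a point of $B_l$ within distance $3r_l$ of $x$. Therefore
$$P(\chi(x)\ne1)\le\sum_{l\ge0}(7r_l)^m\exp\Bigl\{m2^l\Bigl(C_2-\frac{(K-C_1)^2}{2C_3}\Bigr)\Bigr\}.$$
Since $\log(7r_l)\le C2^l$, a sufficiently large $K$, depending only on $p$, makes this at most $0.02$ for all $m\ge1$. □

### 5.4 A lower bound for the minimax risk

**Lemma 9** *Assume that $s\le1$ or $L\le1$. For every $\nu\ge nL$,*
$$\inf_{\tilde A}\sup_{f\in\mathcal F}E_f\,d_1(\tilde A,S(f))\ge c\min\{1,L\psi_s(\nu,d)\},$$
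*where $c$ depends only on $s$ and $\gamma$.*

*Proof.* **The prior.** Let $\ell>0$ be a length scale, to be chosen at the end. Put
$$\ell_1=\min\{1,\ell\},\qquad\omega=(\ell/\sqrt m)^{s_*}\,\ell_1^{\,s-s_*},\qquad a=c_0\min\{1,L\omega\}.$$
Here $c_0\le\min\{(1-\gamma)/4,\gamma/150\}$ is a small constant depending on $s$ and $\gamma$.

Apply Lemma 8 with $p=k+1$ and $\Omega=[0,1/\ell]^m$, and write $g(t)=G(t/\ell)$ and $F(t)=\chi(t/\ell)g(t)$. Fix a smooth, odd, nondecreasing function $\Theta$ with bounded derivatives, such that $\Theta(z)=z$ for $|z|\le1$ and $|\Theta(z)|\le\min\{|z|,2\}$ for all $z$. With $h_0=(1+\gamma)/2$, define the random boundary
$$h=h_0+b\,\Theta(aF/b),\qquad b=\begin{cases}a,&s\le1,\\(1-\gamma)/4,&s>1.\end{cases}$$
Then $\gamma\le h\le1$ and $|h-h_0|\le a|g|$. Since $b\ge a$, we also have
$$\chi(t/\ell)=1\quad\Longrightarrow\quad\mathrm{sign}(g(t))\,(h(t)-h_0)\ge a\min\{|g(t)|,1\}. \tag{8}$$

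We check that $h\in\mathcal H$. For $s\le1$, Lemma 8 gives
$$|h(t)-h(u)|\le Ca\min\{1,\sqrt m\,\|t-u\|/\ell\}\le Cc_0L\|t-u\|^s .$$
For $s>1$ and $1\le j\le k+1$, it gives
$$|\partial_v^j(aF)|\le Ca\sqrt m\,\ell^{-j}\le Cc_0L\,\ell_1^{\,s-j}.$$
In this case $c_0L\ell_1^s\le1$, so the chain rule gives the same bound for $\partial_v^jh$, with a larger $C$. In particular $|\partial_v^jh|\le Cc_0L$ for $1\le j\le k$. By (Pol),
$$|\partial_v^kh(t)-\partial_v^kh(u)|\le Cc_0L\min\{\ell_1^\beta,\ \ell_1^{\beta-1}\|t-u\|\}\le Cc_0L\|t-u\|^\beta .$$
In both cases $h\in\mathcal H$ when $c_0$ is small enough.

**The information in the sample.** Given $G$, draw the observations from the uniform distribution $P_h$ on $A_h$. Let $Q$ have density $e^{-(y-h_0)_+/a}/(h_0+a)$ on $[0,1]^m\times[0,\infty)$. The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_h,Q)=\log\frac{h_0+a}{\int h}+\frac{\int(h-h_0)_+^2}{2a\int h}\le\frac a\gamma\Bigl(1+\|g\|_1+\frac{\|g\|_2^2}2\Bigr).$$
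Let $\mathcal I$ be the divergence of the joint law of $G$ and the sample from the product of the law of $G$ and $Q^n$. Then
$$\mathcal I=nE\,\mathrm{KL}(P_h,Q)\le3na/\gamma .$$

**The Bayes risk.** The eigenvalues of the covariance operator of $g$ on $L_2([0,1]^m)$ sum to one. Suppose that $\mu>0$ satisfies
$$\text{the eigenvalues greater than }\mu\text{ have sum at most }0.01,\qquad\nu\omega\mu\le1. \tag{9}$$
Split the Karhunen–Loève expansion as $g=g_1+g_2$, where $g_1$ contains the terms with eigenvalues greater than $\mu$.

Take any estimator $\tilde A$, extended arbitrarily to samples outside the cube. By conditioning on its randomization we may assume that it is nonrandomized. Let $\tilde h(t)$ be the measure of its vertical section at $t$, so that $\|\tilde h-h\|_1\le d_1(\tilde A,A_h)$. Let $\phi(t)=1$ if $\tilde h(t)\ge h_0$, and $\phi(t)=-1$ otherwise.

By the Cauchy–Schwarz inequality, $E\langle\phi,g_1\rangle\le0.1$. For $g_2$ we argue as in Russo and Zou (2016). Under the product law $\phi$ is independent of $g_2$, so $\exp(z\langle\phi,g_2\rangle)$ has expectation at most $\exp(z^2\mu/2)$. The variational inequality for the divergence then gives, under the joint law,
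$$zE\langle\phi,g_2\rangle\le\mathcal I+z^2\mu/2\qquad(z>0).$$
Since $na\mu\le c_0\nu\omega\mu\le c_0$, we obtain
$$E\langle\phi,g_2\rangle\le\sqrt{2\mu\mathcal I}\le\sqrt{6c_0/\gamma}\le0.2 .$$

Now let $t$ be uniform on $[0,1]^m$ and independent of everything else. Then $g(t)$ is standard normal. For the event $D=\{\phi(t)g(t)<0\}$,
$$\sqrt{2/\pi}-0.3\le E\{|g(t)|-\phi(t)g(t)\}=2E\{|g(t)|1_D\}\le2\sqrt{P(D)} .$$
Thus $P(D)\ge0.06$. Each of the events $\{|g(t)|<0.02\}$ and $\{\chi(t/\ell)\ne1\}$ has probability at most $0.02$. On the rest of $D$, (8) gives $|\tilde h(t)-h(t)|\ge0.02a$. So the Bayes risk is at least $0.0004\,a$.

It remains to satisfy (9) with $\omega\ge c\psi_s(\nu,d)$.

**Choice of the scale.** Let $\mu_0\ge\mu_1\ge\cdots\ge0$ be the eigenvalues of the kernel $\exp\{-(z-z')^2/(2\ell^2)\}$ on $[0,1]$. They sum to one. The eigenvalues for $g$ are the products $\prod_{i=1}^m\mu_{\xi_i}$, where $\xi$ runs over multi-indices.

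(i) Let $\nu>e^d$, and take $\ell=(2\pi)^{-1/2}\nu^{-1/(s+m)}$. The eigenvalue $\mu_0$ is at most the integral of the kernel over the line, which is $\sqrt{2\pi}\,\ell$. So no eigenvalue for $g$ exceeds $\mu=\nu^{-m/(s+m)}$. Also
$$\omega=(2\pi)^{-s/2}m^{-s_*/2}\nu^{-s/(s+m)} .$$
Hence (9) holds and $\omega\ge c\psi_s(\nu,d)$. Note that this choice satisfies (9) for every $\nu\ge1$.

(ii) Let $d<\nu\le e^d$, and use the notation (6). Put $\kappa'=C_4\kappa$ with $C_4=30000$, so that $\kappa'\ge10^4$. If $\kappa'>m$, the choice in (i) suffices, because $\nu^{-s/(s+m)}\ge e^{-2s}$ and so $\omega\ge cm^{-s_*/2}\ge c\kappa^{-s_*/2}$.

If $\kappa'\le m$, take $\ell=\sqrt{m/\kappa'}\ge1$. Then $\omega=(\kappa')^{-s_*/2}$, which is at most one and at least $c\psi_s(\nu,d)$. Testing the kernel on the constant function gives $\mu_0\ge1-1/(12\ell^2)$. Its Hilbert–Schmidt norm, together with $e^{-z}\le1-z/2$ on $[0,1]$, gives $\mu_0^2\le1-1/(12\ell^2)$. Thus $\epsilon=1-\mu_0$ satisfies
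$$\frac{\kappa'}{24m}\le\epsilon\le\frac{\kappa'}{12m}.$$

Regard the products $\prod_i\mu_{\xi_i}$ as a probability distribution on multi-indices. Under it, the number of nonzero coordinates is binomial with parameters $m$ and $\epsilon$. By Chebyshev's inequality, the multi-indices with fewer than $m\epsilon/2$ nonzero coordinates have total weight at most $4/(m\epsilon)\le96/\kappa'\le0.01$. Every other eigenvalue is at most
$$\epsilon^{m\epsilon/2}\le\exp\Bigl\{-\frac{\kappa'}{48}\log\frac{12m}{\kappa'}\Bigr\}.$$
Since $12m\ge ed$ and $\kappa'\le\min\{m,C_4x\}$,
$$\log\frac{12m}{\kappa'}\ge\max\{1,\rho-\log C_4\}\ge\frac\rho{1+\log C_4}.$$
As $\kappa'\rho=C_4x$ and $C_4\ge48(1+\log C_4)$, these eigenvalues are at most $e^{-x}=1/\nu$. So (9) holds with $\mu=1/\nu$.

(iii) Let $\nu\le d$. Apply (ii) with $d+1$ in place of $\nu$. Since $\log(d+1)\le\sqrt d$, we then have $\kappa\le2$. Thus $\omega\ge c=c\psi_s(\nu,d)$. □

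### 5.5 Finishing the proofs

*Proof of Theorem 1.* Densities in $\mathcal F$ satisfy $1\le f\le1/\gamma$ on their support. So Lemma 5 applies with $\lambda=1/2$ and $\Lambda=1/\gamma$. Lemma 7 with $\nu=n$ gives the upper bound. For the lower bound, apply Lemma 9 with $\nu=n$ to the subclass of radius $\min\{L,1\}$, and note that $\psi_s\le\sqrt3$. □

*Proof of Theorem 2.* The upper bound follows from Lemma 5, Lemma 7 with $\nu=nL$, and the fact that the loss is at most one.

Lemma 9 with $\nu=nL$ gives the lower bound $c\min\{1,L\psi_s(nL,d)\}$. For the term $n^{-1}$, consider the constant boundaries $1$ and $1-(1-\gamma)/n$. The two supports are at distance $(1-\gamma)/n$. The minimum of the two joint densities of the sample has integral $(1-(1-\gamma)/n)^n\ge\gamma$. By the triangle inequality, the two risks of any estimator sum to at least $\gamma(1-\gamma)/n$. □

*Proof of Proposition 3.* Put
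$$c_1=\frac1{2\pi}\int_0^{2\pi}(\cos z-0.98)_+\,dz,\qquad w=\Bigl(\frac{c_1}{2n}\Bigr)^{1/m},\qquad a=\tfrac12\min\{L,1-\gamma\}\,w^s .$$
With $h_0=(1+\gamma)/2$, let
$$h(t)=h_0+a\cos z(t),\qquad z(t)=z_0+\frac{t_1+\dots+t_m}{w\sqrt m}.$$
Since $w\le1$ and $\|\nabla z\|=1/w$, we have $h\in\mathcal H$. Consider the layer $H=[0,1]^m\times(h_0+0.98a,\ h_0+a]$. By averaging over the phase, we can choose $z_0$ so that $\mathrm{mes}(A_h\cap H)\ge c_1a$.

Call a rectangle of $A$ large if its base $B\subset[0,1]^m$ has measure at least $w^m$. The other rectangles together cover at most $nw^ma=c_1a/2$ of the layer.

Let a large base have side lengths $b_i$, and put $x_i=b_i/(2w\sqrt m)$. The inequality of arithmetic and geometric means gives $\sum_ix_i^2\ge1/4$. Since $|\sin x/x|\le(1+x^2/3)^{-1/2}$, the mean of $\cos z(t)$ over $B$ is at most
$$\prod_i\Bigl|\frac{\sin x_i}{x_i}\Bigr|\le(13/12)^{-1/2}<0.97 .$$
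Hence $\cos z(t)\le0.98$ on at least $1/200$ of $B$. Above these points the layer is disjoint from $A_h$.

Let $V$ be the volume which the large rectangles occupy in $H$. Then
$$\mathrm{mes}(A\setminus A_h)\ge V/200,\qquad\mathrm{mes}(A_h\setminus A)\ge c_1a/2-V .$$
Thus $d_1(A,A_h)\ge c_1a/402$. The claim follows because $w\ge(c_1/2)\,n^{-1/m}$. □
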